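\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}

\begin{document}
\begin{frontmatter}

\title{A short proof of the Lyapunov construction for moving horizon state and parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a simpler proof of the theorem of Schiller and M\"uller that constructs a joint incremental input/output-to-state stability ($\delta$-IOSS) Lyapunov function for states and parameters.
The hypotheses are theirs: parameter-affine dynamics with additive disturbances and linear output, together with boundedness, detectability, output matching, and persistence of excitation.
The proof rests on one inequality for arbitrary vectors.
Evaluated along two trajectories, it is the dissipation property. Evaluated at zero state difference, it yields the uniform upper bound, and a reflection then yields the lower bound under excitation.
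The underlying filter needs no stability analysis, and all constants are explicit.
We also include the known step from this function to robust convergence of moving horizon estimation for sufficiently long horizons, correcting a misprint in the contraction factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A state estimator can be no more reliable than its model, so unknown model parameters often have to be estimated along with the state.
Moving horizon estimation (MHE) does this by fitting a trajectory and a parameter to a window of recent measurements.
This note is about why the resulting errors converge in the presence of noise.

For known parameters, robust stability of MHE follows from the detectability notion $\delta$-IOSS, see, e.g., \citep{Allan2021,Knuefer2023,Schiller2023}.
\citet{SM2023a} carried this theory over to unknown constant parameters in two theorems.
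The first turns a joint $\delta$-IOSS Lyapunov function for states and parameters into an $N$-step Lyapunov function for MHE.
As they point out, this adapts \citep{Schiller2023} directly, and the difficulty is to find such a function.
Their second theorem constructs one for a class of parameter-affine systems under persistence of excitation (PE).
Its proof derives two dissipation inequalities and balances their gains, and then bounds the function through separate estimates on a filter, a Gramian, and a change of coordinates.
Later work addresses insufficient excitation \citep{SM2023b,Muntwiler2023}.
It also characterizes the existence of a joint Lyapunov function when all trajectory pairs are excited \citep[Prop.~10]{SM2023b}; that argument relies on a converse Lyapunov theorem and does not produce the explicit function considered here.

The ingredients of this function come from \textit{adaptive observers}.
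The filtered variable that separates state and parameter errors appears in, e.g., \citep{Bastin1988,Guyader2003}.
The lower bound on a discounted Gramian under PE is classical in recursive least squares \citep{Johnstone1982}.
The connection between adaptive observers and Kalman-like observers of the extended state is developed in \citep{Besancon2006,Ticlea2016}, and it suggests treating the joint quadratic form as a single object.

\textit{Contribution} \ \
We prove the construction theorem of \citet[Sec.~4]{SM2023a}, for the same function and under the same assumptions, from a single inequality (Theorem~\ref{thm:U}).
The point is to establish that inequality for arbitrary vectors and not only along trajectories, because it then also bounds the Lyapunov function itself.
Remark~\ref{rem:compare} lists the steps that this removes.
To make the convergence result self-contained, we also prove the MHE theorem (Theorem~\ref{thm:MHE}); that short argument is due to \citet{Schiller2023}.
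Two points of the original statements need care.
The number called $\rho$ in the arXiv version has to be $\rho^N$, and the weights of the Lyapunov function depend on the trajectory pair.
The examples in Section~\ref{sec:example} show that both readings are forced.

\textit{Notation} \ \
We write $\mathbb{I}_{[a,b]}$ for the integers from $a$ to $b$, $\mathbb{I}_{\geq a}$ for those not less than $a$, and $(v,w)$ for stacked column vectors.
The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, and $\|v\|_Q^2=v^\top Qv$ for $Q\succeq0$.
For $A,B\succ0$, $\lambda_{\min}(A)$ is the least eigenvalue of $A$, and $\lambda_{\max}(A,B)$ is the least $c$ with $A\preceq cB$.
We set $0^0=1$ and repeatedly use
\begin{equation}\label{eq:two}
\|v\pm w\|_Q^2\leq2\|v\|_Q^2+2\|w\|_Q^2 .
\end{equation}

\section{Problem setup}\label{sec:setup}

Let the system be given by
\begin{equation}\label{eq:sys}
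x_{t+1}=f_{\mathrm{s}}(x_t,u_t,d_t,\theta),\quad y_t=h_{\mathrm{s}}(x_t,u_t,d_t,\theta).
\end{equation}
The input $u_t\in\mathbb{U}\subseteq\mathbb{R}^m$ and the output $y_t\in\mathbb{R}^p$ are known.
The state $x_t\in\mathbb{X}\subseteq\mathbb{R}^n$, the disturbance $d_t\in\mathbb{D}\subseteq\mathbb{R}^q$, and the constant parameter $\theta\in\Theta\subseteq\mathbb{R}^o$ are not.
We seek estimates $\hat{x}_t,\hat{\theta}_t$ whose error $e_t=(x_t-\hat{x}_t,\theta-\hat{\theta}_t)$ obeys
\begin{equation}\label{eq:RGES}
\|e_t\|\leq\max\Big\{c_1\rho_1^t\|e_0\|,\max_{j\in\mathbb{I}_{[1,t]}}c_2\rho_2^{j-1}\|d_{t-j}\|\Big\}
\end{equation}
for all $t\in\mathbb{I}_{\geq0}$, with $c_1,c_2\geq0$ and $\rho_1,\rho_2\in[0,1)$.

A \emph{pair of length $K$} consists of two solutions $(x_t,u_t,d_t,\theta)_{t=0}^{K-1}$ and $(\tilde{x}_t,u_t,\tilde{d}_t,\tilde{\theta})_{t=0}^{K-1}$ of~\eqref{eq:sys} in $\mathbb{X}\times\mathbb{U}\times\mathbb{D}\times\Theta$ with a common input, along with the resulting end points $x_K,\tilde{x}_K$.
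We write $\Delta x_t=x_t-\tilde{x}_t$, and likewise $\Delta d_t$, $\Delta y_t$, $\Delta\theta$.
For $T\in\mathbb{I}_{\geq1}$, let $\mathbb{Z}_T$ be a set of pairs of length at least $T$.

\begin{defn}[Joint $\delta$-IOSS Lyapunov function]\label{def:U}
We call $U$ a joint $\delta$-IOSS Lyapunov function on $\mathbb{Z}_T$ if there are $\underline{M},\overline{M}\succ0$, $Q,R\succeq0$, and $\lambda\in[0,1)$ such that, along every pair in $\mathbb{Z}_T$ of any length $K$, the values $U_t=U(t,x_t,\tilde{x}_t,\theta,\tilde{\theta})$ satisfy
\begin{subequations}\label{eq:U}
\begin{align}
&\|(\Delta x_t,\Delta\theta)\|_{\underline{M}}^2\leq U_t\leq\|(\Delta x_t,\Delta\theta)\|_{\overline{M}}^2,\label{eq:U_bound}\\
&U_{t+1}\leq\lambda U_t+\|\Delta d_t\|_Q^2+\|\Delta y_t\|_R^2\label{eq:U_dissip}
\end{align}
\end{subequations}
for $t\in\mathbb{I}_{[0,K]}$ and $t\in\mathbb{I}_{[0,K-1]}$, respectively.
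\end{defn}

The definition is taken from \citep{SM2023a}.
As in the construction given there, $U$ may involve weights that are generated along the pair, whereas $\underline{M},\overline{M},Q,R,\lambda$ are common to all pairs.

\section{Moving horizon estimation of states and parameters}\label{sec:MHE}

Fix a horizon $N\in\mathbb{I}_{\geq1}$ and an initial guess $(\hat{x}_0,\hat{\theta}_0)\in\mathbb{X}\times\Theta$, and let $N_t=\min\{t,N\}$.
A \emph{candidate} at time $t$ is a solution of~\eqref{eq:sys} on $\mathbb{I}_{[t-N_t,t]}$ under the recorded input, with states $\bar{x}_j\in\mathbb{X}$, disturbances $\bar{d}_j\in\mathbb{D}$, parameter $\bar{\theta}\in\Theta$, and outputs $\bar{y}_j$.
With the constants of Definition~\ref{def:U}, its cost is
\begin{align}
J_t={}&2\lambda^{N_t}\|(\bar{x}_{t-N_t}-\hat{x}_{t-N_t},\bar{\theta}-\hat{\theta}_{t-N_t})\|_{\overline{M}}^2\nonumber\\
&+\sum_{j=1}^{N_t}\lambda^{j-1}\big(2\|\bar{d}_{t-j}\|_Q^2+\|\bar{y}_{t-j}-y_{t-j}\|_R^2\big).\label{eq:cost}
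\end{align}
The scheme of \citet{SM2023a} selects a minimizer, which is assumed to exist and is marked by a star, and returns $\hat{x}_t=\bar{x}_t^*$ and $\hat{\theta}_t=\bar{\theta}^*$.
Let $\pi_t$ be the pair formed by the true trajectory and this minimizer, with time counted from the start of the window.

\begin{thm}\label{thm:MHE}
Let $U$ be a joint $\delta$-IOSS Lyapunov function on $\mathbb{Z}_T$, and let $N\geq T$ and $\rho\geq0$ satisfy
\begin{equation}\label{eq:rho}
\rho^N=4\lambda_{\max}(\overline{M},\underline{M})\lambda^N<1.
\end{equation}
Assume that $\pi_t\in\mathbb{Z}_T$ for all $t\in\mathbb{I}_{\geq N}$, and let $W_t=U(N,x_t,\hat{x}_t,\theta,\hat{\theta}_t)$ be the final value of $U$ along $\pi_t$.
Then, for all $t\in\mathbb{I}_{\geq2N}$,
\begin{equation}\label{eq:Nstep}
W_t\leq\rho^NW_{t-N}+4\sum_{j=1}^N\lambda^{j-1}\|d_{t-j}\|_Q^2.
\end{equation}
\end{thm}

\begin{pf}
Let $t\geq N$. Iterating~\eqref{eq:U_dissip} along $\pi_t$ and bounding the initial value by~\eqref{eq:U_bound} gives
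\begin{align*}
W_t\leq{}&\lambda^N\|(x_{t-N}-\bar{x}^*_{t-N},\theta-\bar{\theta}^*)\|_{\overline{M}}^2\\
&+\sum_{j=1}^N\lambda^{j-1}\big(\|d_{t-j}-\bar{d}^*_{t-j}\|_Q^2+\|y_{t-j}-\bar{y}^*_{t-j}\|_R^2\big).
\end{align*}
By~\eqref{eq:two}, the right-hand side is at most $J_t^*+J_t^\circ$, where $J_t^\circ$ is the cost of the true trajectory.
The true trajectory is a candidate, so $J_t^*\leq J_t^\circ$ and
\begin{equation}\label{eq:window}
W_t\leq2J_t^\circ=4\lambda^N\|e_{t-N}\|_{\overline{M}}^2+4\sum_{j=1}^N\lambda^{j-1}\|d_{t-j}\|_Q^2.
\end{equation}
For $t\geq2N$, the lower bound in~\eqref{eq:U_bound} along $\pi_{t-N}$ gives $\|e_{t-N}\|_{\overline{M}}^2\leq\lambda_{\max}(\overline{M},\underline{M})W_{t-N}$, and~\eqref{eq:Nstep} follows.
\end{pf}

\begin{rem}[Error bound]\label{rem:RGES}
Suppose that~\eqref{eq:U} also holds along the start-up pairs $\pi_t$, $t<N$.
Then~\eqref{eq:window}, with $N_t$ in place of $N$, bounds $\|e_t\|_{\underline{M}}^2$ at every time.
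Unless all errors vanish, \eqref{eq:U_bound} forces $\lambda_{\max}(\overline{M},\underline{M})\geq1$, and hence $\lambda\leq\rho$.
Induction in steps of $N$ gives
\begin{equation*}
\|e_t\|_{\underline{M}}^2\leq4\rho^t\|e_0\|_{\overline{M}}^2+4\sum_{j=1}^t\rho^{j-1}\|d_{t-j}\|_Q^2.
\end{equation*}
The sum is at most $(1-\sqrt{\rho})^{-1}\max_j\rho^{(j-1)/2}\|d_{t-j}\|_Q^2$.
Thus~\eqref{eq:RGES} holds with $\rho_1=\rho^{1/2}$, $\rho_2=\rho^{1/4}$, and
\begin{equation*}
c_1^2=\frac{8\|\overline{M}\|}{\lambda_{\min}(\underline{M})},\qquad
c_2^2=\frac{8\|Q\|}{(1-\sqrt{\rho})\lambda_{\min}(\underline{M})}.
\end{equation*}
\end{rem}

Everything therefore hinges on finding $U$, to which we now turn.

\section{Construction of a joint $\delta$-IOSS Lyapunov function from one inequality}\label{sec:U}

The system class and the assumptions of this section are those of \citet[Sec.~4]{SM2023a}. Let
\begin{subequations}\label{eq:class}
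\begin{align}
f_{\mathrm{s}}(x,u,d,\theta)&=f(x,u)+G(x,u)\theta+Ed,\\
h_{\mathrm{s}}(x,u,d,\theta)&=Cx+Fd,
\end{align}
\end{subequations}
where $C,E,F$ are constant.

\begin{assum}[Boundedness]\label{ass:G}
The sets $\mathbb{X},\mathbb{U},\Theta$ are compact, and $G$ is of class $C^1$.
\end{assum}

Let $A=A(x,\tilde{x},u)$ and $\mathcal{G}=\mathcal{G}_\theta(x,\tilde{x},u)$ be the Jacobians of $f(\cdot,u)$ and $G(\cdot,u)\theta$, averaged over the segment from $\tilde{x}$ to $x$.
All that we use about them are the mean value identities
\begin{subequations}\label{eq:MVT}
\begin{align}
f(x,u)-f(\tilde{x},u)&=A\,(x-\tilde{x}),\\
(G(x,u)-G(\tilde{x},u))\theta&=\mathcal{G}\,(x-\tilde{x}).
\end{align}
\end{subequations}

\begin{assum}[Detectability]\label{ass:det}
There are $P\succ0$, $\mu\in[0,1)$, and a continuous gain $L=L(x,\tilde{x},u)\in\mathbb{R}^{n\times p}$ for which $\Phi=A+LC$ obeys $\Phi^\top P\Phi\preceq\mu P$ on $\mathbb{X}^2\times\mathbb{U}$.
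\end{assum}

\begin{assum}[Output matching]\label{ass:H}
For some constant matrix $H$, we have $\mathcal{G}^\top P\mathcal{G}\preceq C^\top HC$ on $\mathbb{X}^2\times\mathbb{U}\times\Theta$.
\end{assum}

Fix $Y_0\in\mathbb{R}^{n\times o}$, $S_0\succ0$, and $\eta\in(0,1)$.
Along a pair of length $K$, write $G_t=G(\tilde{x}_t,u_t)$, let $\Phi_t,L_t,\mathcal{G}_t$ be the values of $\Phi,L,\mathcal{G}_\theta$ at $(x_t,\tilde{x}_t,u_t)$, and set
\begin{subequations}\label{eq:rec}
\begin{align}
Y_{t+1}&=\Phi_tY_t+G_t,\label{eq:Y}\\
S_{t+1}&=\eta S_t+Y_t^\top C^\top CY_t\label{eq:S}
\end{align}
\end{subequations}
for $t\in\mathbb{I}_{[0,K-1]}$.
Given $T\in\mathbb{I}_{\geq1}$ and $\alpha>0$, the set $\mathbb{Z}_T$ now consists of the pairs of length $K\geq T$ that meet the PE condition
\begin{equation}\label{eq:PE}
\sum_{j=1}^TY_{t-j}^\top C^\top CY_{t-j}\succeq\alpha I,\quad t\in\mathbb{I}_{[T,K]}.
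\end{equation}
For $a>0$, consider the quadratic form
\begin{equation}\label{eq:V}
V_t(\xi,\vartheta)=\|\xi-Y_t\vartheta\|_P^2+a\|\vartheta\|_{S_t}^2
\end{equation}
on $\mathbb{R}^n\times\mathbb{R}^o$, whose matrix is
\begin{equation*}
M_t=\begin{bmatrix}P&-PY_t\\-Y_t^\top P&\ Y_t^\top PY_t+aS_t\end{bmatrix}\succeq0.
\end{equation*}

\begin{thm}\label{thm:U}
Let system~\eqref{eq:class} satisfy Assumptions~\ref{ass:G}, \ref{ass:det}, and~\ref{ass:H}, and let $a>0$ be so small that
\begin{equation*}
\nu:=\mu+a\|C\|^2/\lambda_{\min}(P)<1.
\end{equation*}
Then $U_t=V_t(\Delta x_t,\Delta\theta)$ is a joint $\delta$-IOSS Lyapunov function on the set $\mathbb{Z}_T$ defined by~\eqref{eq:PE}.
One may take any $\lambda\in[\eta,1)$ with $\lambda>\nu$, and
\begin{align*}
\overline{M}&=\beta I,&R&=2\kappa(2\ell^2+a)I,\\
\underline{M}&=(\sigma^2/\beta)I,&Q&=2\kappa E^\top PE+F^\top RF,
\end{align*}
where $\kappa=\lambda/(\lambda-\nu)$ and
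\begin{align*}
\ell&=\|H\|^{1/2}+\max_{\mathbb{X}^2\times\mathbb{U}}\|P^{1/2}L\|,\\
\beta&=\max\Big\{\|M_0\|,\ \frac{\kappa}{1-\lambda}\max_{\mathbb{X}\times\mathbb{U}}\big\|P^{1/2}[\,I\ \ {-G}\,]\big\|^2\Big\},\\
\sigma&=\min\big\{\lambda_{\min}(P),\ a\eta^{T-1}\lambda_{\min}(S_0),\ a\eta^{T-1}\alpha\big\}.
\end{align*}
\end{thm}

\begin{pf}
Fix a pair and a time $t<K$.
Take \emph{arbitrary} vectors $\xi,\xi^+\in\mathbb{R}^n$ and $\vartheta\in\mathbb{R}^o$, and put
\begin{equation*}
z=\xi-Y_t\vartheta,\qquad w=\xi^+-\Phi_t\xi-G_t\vartheta.
\end{equation*}
Then $\xi^+-Y_{t+1}\vartheta=\Phi_tz+w$ by~\eqref{eq:Y}, and $CY_t\vartheta=C\xi-Cz$. Hence, by~\eqref{eq:S},
\begin{equation*}
V_{t+1}(\xi^+,\vartheta)=\left\|\begin{bmatrix}P^{1/2}\Phi_tz\\-\sqrt{a}\,Cz\end{bmatrix}+\begin{bmatrix}P^{1/2}w\\\sqrt{a}\,C\xi\end{bmatrix}\right\|^2+\eta a\|\vartheta\|_{S_t}^2.
\end{equation*}
The first vector has length at most $\sqrt{\nu}\|z\|_P$ by Assumption~\ref{ass:det}.
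Let $r$ be the length of the second.
The Cauchy--Schwarz inequality for $(\sqrt{\nu},\sqrt{\lambda-\nu})$ and $(\|z\|_P,r/\sqrt{\lambda-\nu})$ reads $(\sqrt{\nu}\|z\|_P+r)^2\leq\lambda\|z\|_P^2+\kappa r^2$.
Since $\eta\leq\lambda$, we obtain
\begin{equation}\label{eq:key}
V_{t+1}(\xi^+,\vartheta)\leq\lambda V_t(\xi,\vartheta)+\kappa\big(\|w\|_P^2+a\|C\xi\|^2\big).
\end{equation}
We now deduce the three inequalities in~\eqref{eq:U}.

\textbf{Part I (dissipation).}
Take $(\xi,\xi^+,\vartheta)=(\Delta x_t,\Delta x_{t+1},\Delta\theta)$.
By~\eqref{eq:class} and~\eqref{eq:MVT}, $w=(\mathcal{G}_t-L_tC)\xi+E\Delta d_t$, so Assumption~\ref{ass:H} gives $\|w\|_P\leq\ell\|C\xi\|+\|E\Delta d_t\|_P$.
As $C\xi=\Delta y_t-F\Delta d_t$, two uses of~\eqref{eq:two} bound the last term of~\eqref{eq:key} by
\begin{multline*}
\kappa(2\ell^2+a)\|C\xi\|^2+2\kappa\|E\Delta d_t\|_P^2\\
\leq\|\Delta d_t\|_Q^2+\|\Delta y_t\|_R^2.
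\end{multline*}

\textbf{Part II (upper bound).}
Take $\xi=0$, so that $w=\xi^+-G_t\vartheta$.
Maximizing~\eqref{eq:key} over unit vectors $(\xi^+,\vartheta)$ gives
\begin{equation*}
\|M_{t+1}\|\leq\lambda\|M_t\|+(1-\lambda)\beta.
\end{equation*}
Since $\|M_0\|\leq\beta$, it follows that $M_t\preceq\beta I$ for all $t\in\mathbb{I}_{[0,K]}$.

\textbf{Part III (lower bound).}
Let $t\in\mathbb{I}_{[0,K]}$.
By~\eqref{eq:S}, $S_t\succeq\eta^{T-1}S_0$ if $t<T$. By~\eqref{eq:S} and~\eqref{eq:PE}, $S_t\succeq\eta^{T-1}\alpha I$ if $t\geq T$.
So~\eqref{eq:V} gives $V_t(v)\geq\sigma\|v'\|^2$ for every $v=(\xi,\vartheta)$, where $v'=(Y_t\vartheta-\xi,\vartheta)$.
The map $v\mapsto v'$ is an oblique reflection, that is, $v''=v$. Therefore
\begin{equation*}
\sigma\|v\|^2\leq V_t(v')\leq\beta\|v'\|^2\leq(\beta/\sigma)V_t(v),
\end{equation*}
which says that $M_t\succeq(\sigma^2/\beta)I$.
\end{pf}

\begin{rem}[Comparison with the original proof]\label{rem:compare}
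The form~\eqref{eq:V}, the variable $z$, and the lower bound on $S_t$ are as in \citep{SM2023a}. Three other steps of that proof are no longer needed.
\begin{enumerate}
\item It estimates the two summands of~\eqref{eq:V} separately, carrying disturbances and outputs through both, and then tunes two auxiliary constants to combine them.
Here one Cauchy--Schwarz step gives~\eqref{eq:key}, and the nonlinear system is inserted afterwards.
\item Its auxiliary lemma obtains a bound on $Y_t$ from the stability of the filter~\eqref{eq:Y}, and from that an upper bound on $S_t$ by a geometric series.
Here neither bound is used: Part~II reads the bound on $M_t$ off the inequality already proved.
\item It passes from $P$ and $S_t$ to $M_t$ by two-sided bounds on a time-varying transformation.
Here the identity $v''=v$ takes their place.
\end{enumerate}
Every choice of $(a,\lambda)$ produced by the original proof is admissible in Theorem~\ref{thm:U}, and the condition $S_0\succ\alpha I$ of its lemma is relaxed to $S_0\succ0$.
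Our gains $Q,R$ differ from the original ones, and we do not claim that they are smaller.
\end{rem}

\begin{rem}[Explicit horizon]
The proof does not use $K\geq T$, so~\eqref{eq:U} also holds along all pairs of length $K<T$, for which~\eqref{eq:PE} is void.
In the setting of Theorem~\ref{thm:U}, let
\begin{equation*}
N\geq T,\qquad N>\frac{2\ln(2\beta/\sigma)}{\ln(1/\lambda)},
\end{equation*}
and suppose that $\pi_t\in\mathbb{Z}_T$ for all $t\geq T$.
Then~\eqref{eq:rho} holds with $\rho<1$, and Theorem~\ref{thm:MHE} and Remark~\ref{rem:RGES} give~\eqref{eq:RGES} with explicit constants.
\end{rem}

\section{Examples}\label{sec:example}

Two scalar systems with $\mathbb{D}=\{0\}$ explain the readings announced in Section~\ref{sec:intro}.

\textit{The contraction factor} \ \
The arXiv version of \citep{SM2023a} states~\eqref{eq:Nstep} but defines $\rho$, instead of $\rho^N$, as $4\lambda_{\max}(\overline{M},\underline{M})\lambda^N$.
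Our definition~\eqref{eq:rho} agrees with \citep[eq.~(16)]{Schiller2023}, and the printed one cannot be intended.
Indeed, take $x_{t+1}=x_t/2$ and $y_t=\theta$ on $\mathbb{X}=\Theta=\mathbb{R}$.
Along all pairs, $U_t=(\Delta x_t)^2+(\Delta\theta)^2$ satisfies~\eqref{eq:U} with $\underline{M}=\overline{M}=I$, $Q=R=1$, and $\lambda=1/4$.
Let $N=3$, $\hat{\theta}_0=\theta$, and $\hat{x}_0\neq x_0$.
At each time, the only candidate of zero cost is the one that starts at the prior estimate, so $W_t=W_{t-3}/64>0$.
The printed definition would give $\rho=1/16$ and assert that $W_t\leq W_{t-3}/4096$.

\textit{Dependence on the pair} \ \
The matrix $M_t$ depends on the past of the pair through~\eqref{eq:rec}.
In general, no function of $(t,x_t,\tilde{x}_t,\theta,\tilde{\theta})$ alone can replace~\eqref{eq:V}.
Take $x_{t+1}=u_t\theta$ and $y_t=x_t$ on $\mathbb{X}=\mathbb{U}=\Theta=[0,1]$.
The assumptions hold with $P=1$ and $L=H=\mu=0$, and $Y_{t+1}=u_t$.
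Let $Y_0=\alpha=1$, $T=3$, $\theta=1$, and $\tilde{\theta}=0$.
Given $k\geq1$, choose $u_{k-1}=u_k=0$ and $u_t=1$ otherwise.
Any resulting pair of length $k+2$ lies in $\mathbb{Z}_3$, and both of its states vanish at times $k$ and $k+1$.
A function independent of the pair would thus satisfy $U(k+1,0,0,1,0)\leq\lambda U(k,0,0,1,0)$ for every $k\geq1$, contradicting the lower bound in~\eqref{eq:U_bound}.

\section{Conclusion}

Under the assumptions of \citet{SM2023a}, the Lyapunov properties of their quadratic form follow from inequality~\eqref{eq:key}, a reflection, and the standard lower bound on a discounted Gramian.
Only the lower bound on the form requires excitation.
The explicit constants give a sufficient horizon length for robust convergence of MHE.
As in the original work, excitation of the true and estimated trajectory pairs remains a hypothesis.

\end{document}
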